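# When Is Conservative Exploration Possible? A Classification of All Combinatorial Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that recommends sets of $K$ items may be required never to show a set in which more than $m$ items are worse than their counterparts in a production set. Learning under this constraint is known to be possible when the feasible sets are the bases of a matroid. We determine what is possible for every action space, production set and tolerance $m$. The minimax $n$-step regret is always $\tilde\Theta(\sqrt n)$, $\tilde\Theta(n^{2/3})$ or $\Theta(n)$, and explicit combinatorial conditions decide which. The conditions are the same for linear rewards and for the cascade click model. One oracle-efficient algorithm attains the fast rate whenever any algorithm can. For $m=1$, the fast rate is attainable from every production set if and only if the action space is a matroid. For $m=2$, it is attainable on spaces at distance $\Omega(K)$ from every matroid.

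## 1 Introduction

The operator of a recommender system usually has a trusted production slate and wants to find a better one without showing any visitor a poor slate. Katariya, Kveton, Wen and Potluru [1] formalized this goal. Every action must be matched to the production action so that at most $m$ of its $K$ items lose their comparison. Their algorithm evaluates a new action by mixing its items, one at a time, into a trusted one. This works because the actions are *exchangeable*, as the bases of a matroid are.

Many action spaces are not matroids. Genres overlap, some slates are forbidden, and the value of a document may depend on its position. This leaves a basic question: *on which action spaces can the best action be learned without ever taking a bad one?*

We answer this question and make four contributions. First, we classify all problems. An integer $s$, the *interleaving width*, and a covering condition determine whether the minimax regret grows as $\sqrt n$, $n^{2/3}$ or $n$. The last two cases never occur on matroids. Second, we give an algorithm that needs only an optimization oracle and does not know $s$. Its regret is $\tilde O(K\sqrt{Ln/s})$ with $L$ items, and we prove a matching worst-case lower bound. Third, we prove a converse to [1]: at their tolerance $m=1$, matroids are exactly the spaces with $\sqrt n$ regret from every baseline. Finally, we show that this converse fails even approximately at $m=2$.

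## 2 Setting

### 2.1 Stochastic Combinatorial Semi-Bandits

Let $E$ be a set of $L$ items. The *action space* $\mathcal B$ is any family of at least two $K$-subsets of $E$ whose union is $E$. Weights $w_1,w_2,\dots$ are drawn i.i.d. from an unknown distribution $P$ on $[0,1]^E$ with mean $\bar w$. At time $t$, the agent takes an action $A_t\in\mathcal B$ and observes $w_t(e)$ for all $e\in A_t$.

The expected reward $f(A,\bar w)$ is a known symmetric function of the $K$ numbers $\bar w(e)$, $e\in A$. We assume that this function is nondecreasing and $1$-Lipschitz in each argument. We also assume that, on $[1/4,3/4]^K$, it grows in each argument at rate at least $\kappa>0$. The linear reward $\sum_{e\in A}\bar w(e)$ of [1] has $\kappa=1$. The cascade reward $1-\prod_{e\in A}(1-\bar w(e))$ [2] also qualifies. The regret is
$$R(n)=\mathbb E\sum_{t=1}^n\Big(\max_{A\in\mathcal B}f(A,\bar w)-f(A_t,\bar w)\Big).$$
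Each summand is at most $K$.

### 2.2 Conservativeness

A *problem* consists of $\mathcal B$, a *baseline* $B_0\in\mathcal B$ and a *tolerance* $m\in\{1,\dots,K\}$. For $w\in[0,1]^E$, let
$$d_w(A)=\min_{\rho}\,\big|\{e\in A: w(e)<w(\rho(e))\}\big|,$$
where $\rho$ ranges over bijections from $A$ to $B_0$. An agent is *conservative* if, for every $P$, with probability at least $1-\delta$,
$$d_{\bar w}(A_t)\le m\quad\text{for all }t\le n.\tag{1}$$
This is the constraint of [1] with $\alpha=m/K$. We assume $\delta\le1/4$ throughout. The *minimax regret* $R^*(n)$ is the infimum of $\sup_P R(n)$ over conservative agents.

### 2.3 Interleaving Width

**Definition 1.** A *window* is a triple $(A,X,Y)$ with $A\in\mathcal B$, $X\subseteq B_0\setminus A$ and $Y\subseteq A\setminus B_0$. Its *excess* is $|X|+|Y|-|A\setminus B_0|$. An *exchange* in the window is an action $A'\ne A$ with $A\setminus Y\subseteq A'\subseteq A\cup X$.

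An exchange replaces some items of $Y$ with baseline items from $X$. When the excess is positive, it is the least number of pairs between $Y$ and $X$ in a bijection from $A\setminus B_0$ to $B_0\setminus A$.

**Definition 2.** The *interleaving width* is the largest $s\in\{0,\dots,K\}$ with the following property. In every window $(A,X,Y)$ of excess greater than $m$, every set of at most $s$ items of $A$ is contained in some exchange. If there is no such number, then $s=-1$.

The problem is *covered* if every item belongs to an action $A$ with $|A\setminus B_0|\le m$.

Neither notion involves weights or rewards. Deleting $j$ items from $Y$ lowers the excess by $j$ and forces every exchange to keep them. So, for integers $0\le g\le m$,
$$\text{if every window of excess greater than } g \text{ has an exchange, then } s\ge m-g.\tag{2}$$

## 3 Algorithm

Outside matroids, there may be no bijection along which two actions can be interleaved. Our algorithm, *Forcing UCB* (F-UCB), instead forces the items it wants to observe into the action and optimizes the rest.

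The oracle $\mathrm{Best}(Z,v)$ maximizes $f(A,v)$ over actions $A\supseteq Z$, and breaks ties in favor of larger $|A\cap B_0|$. For linear rewards, ties may be broken arbitrarily, and the oracle is one linear optimization over $\mathcal B$ with $K+1$ added to the weights in $Z$.

Let $\lambda=\log(2Ln/\delta)$, and let $T_t(e)$ be the number of observations of item $e$ before time $t$. The interval $[w_t^-(e),w_t^+(e)]$ consists of the points of $[0,1]$ within $\sqrt{\lambda/T_t(e)}$ of their average. It is $[0,1]$ if $T_t(e)=0$. Its length is $\sigma_t(e)$.

**Algorithm 1: F-UCB.** At each time $t$:

1. Compute $D_t=\mathrm{Best}(\emptyset,w_t^+)$. Order its items $e_1,\dots,e_K$ by decreasing $\sigma_t$.
2. Set $v_t=w_t^+$ on $B_0$ and $v_t=w_t^-$ on $E\setminus B_0$.
3. For $j=1,\dots,K$, compute $A^{j}=\mathrm{Best}(\{e_1,\dots,e_j\},v_t)$.
4. Take $A^{j}$ for the largest $j$ with $d_{v_t}(A^{j})\le m$. If there is none, take $B_0$.

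The set $D_t$ and the weights $v_t$ come from I-UCB2 in [1]. Takemura [3] also chooses items by confidence width. Steps 3 and 4 replace the exchange bijection. The test in step 4 is a bipartite matching problem.

For covered problems with $s=0$, we use an *explore-then-commit* variant. Let $N=\lceil (n/L)^{2/3}\lambda^{1/3}\rceil$. For each item, the variant takes $N$ times an action that contains the item and has at most $m$ items outside $B_0$. Afterwards, it takes $\mathrm{Best}(\emptyset,v_t)$.

## 4 Analysis

Section 4.1 states the classification. Sections 4.2 and 4.3 give the bounds that imply it, and Section 4.4 discusses them. Complete proofs are in the Appendix.

### 4.1 Classification

**Theorem 1.** Fix any problem and any reward function from Section 2.1, and let $n^{-2}\le\delta\le1/4$. Then
$$R^*(n)=\begin{cases}\tilde\Theta(\sqrt n)&\text{if } s\ge1,\\ \tilde\Theta(n^{2/3})&\text{if } s=0\text{ and the problem is covered},\\ \Theta(n)&\text{otherwise.}\end{cases}$$
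The constants may depend on the problem and on $\kappa$, and $\tilde\Theta$ hides a factor of at most $\sqrt{\log n}$.

This follows directly from Theorems 2, 3 and 4.

### 4.2 Upper Bounds

**Theorem 2.** F-UCB is conservative on every problem. The explore-then-commit variant is conservative on every covered problem with $s\ge0$.

**Theorem 3.** (a) If $s\ge1$, the regret of F-UCB satisfies
$$R(n)\le\min\left\{12K\sqrt{\frac{Ln\lambda}{s}},\ \frac{288K^2L\lambda}{s\Delta}\right\}+K,$$
where $\Delta$ is the smallest positive regret of an action.

(b) If the problem is covered and $s\ge 0$, the variant satisfies $R(n)\le5K(L\lambda)^{1/3}n^{2/3}+K(L+1)$.

*Proof idea.* An action that fails the test in step 4 has a window of excess greater than $m$ in which every item of $X$ beats every item of $Y$. If $j\le s$, some exchange keeps the forced items and improves the action, which contradicts its optimality. So F-UCB always observes the $s$ most uncertain items of $D_t$.

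### 4.3 Lower Bounds

**Theorem 4.**

- (a) If $s=-1$ or the problem is not covered, then $R^*(n)\ge3\kappa n/16$.
- (b) If $s=0$ and $n\ge8$, then $R^*(n)\ge\kappa n^{2/3}/64$.
- (c) On every problem, $R^*(n)\ge\kappa\sqrt n/32$.

*Proof idea.* Every window gives an instance whose optimal actions are $A$ and its exchanges. If the excess is greater than $m$, the agent can never certify $A$. When $s=-1$, the window can be chosen so that no other action is optimal. When $s=0$, it can be chosen so that some item is observable only at a constant cost per observation.

The next theorem shows that the width also governs the size of the regret.

**Theorem 5.** Let rewards be linear, $1\le s\le m\le K/100$ and $L\ge2K$. There is a problem with tolerance $m$, at most $L$ items and width at least $s$ such that $R^*(n)\ge cK\sqrt{Ln/s}$ for all sufficiently large $n$. Here $c>0$ is a universal constant.

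### 4.4 Discussion

First, the lower bounds do not come from competing with an action that the agent may not take. In every instance used to prove them, some optimal action satisfies (1). So Theorem 1 is unchanged if regret is measured against the best action that satisfies (1). It is also unchanged if the baseline means are known, because the instances that we compare agree on $B_0$.

Second, Theorem 1 holds under weaker feedback. Suppose that the agent observes only one item of its action, of its own choice. It can take each action of F-UCB twice, observing first $e_1$ and then the most uncertain item $e'$ of $A_t$. By (3) in the Appendix, each of the two steps has regret at most $K(\sigma_t(e_1)+\sigma_t(e'))$. By (4), the total is $O(K\sqrt{Ln\lambda})$. The explore-then-commit variant also needs only one observation per step, and the lower bounds still apply. This covers cascade feedback [2], where the item ranked first is always observed.

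Third, the worst-case regret without constraint (1) is $\tilde\Theta(\sqrt{KLn})$ for linear rewards [4]. By Theorems 3 and 5, the worst-case price of the constraint at width $s$ is a factor of $\sqrt{K/s}$, up to logarithms.

## 5 Action Spaces

We now use the classification to decide how far exchangeability is necessary.

### 5.1 Matroids

**Theorem 6.** (a) Let $m=1$. Then $R^*(n)=\tilde O(\sqrt n)$ for every baseline if and only if $\mathcal B$ is the set of bases of a matroid.

(b) Suppose that $\mathcal B$ consists of all but $N$ bases of a matroid, and that $g=\lfloor\log_2(N+1)\rfloor\le m$. Then $s\ge m-g$ for every baseline.

With $N=0$, part (b) covers all tolerances on all matroids, and F-UCB computes no exchange bijection. Both points were left open in [1]. More generally, up to $2^{m/2}-1$ arbitrary slates can be forbidden while the width stays at least $m/2$.

### 5.2 Rankings

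Let the items be the pairs of $K\ge3$ documents and $K$ positions, and let the actions be the rankings. Let $A$ be a cyclic shift of $B_0$ by one position. Then $A\cup B_0$ is a single cycle and contains no third ranking. All three regimes occur.

- If $m\le K-2$, the regret is linear. For $e\in A$, the window $(A,B_0,A\setminus\{e\})$ has excess $K-1$ and no exchange.
- If $m=K-1$, the regret is $\tilde\Theta(n^{2/3})$. Every window of excess $K$ has the exchange $B_0$, and $(A,B_0,A)$ has no other, so $s=0$. Transpositions show that the problem is covered.
- If $m=K$, the constraint is vacuous and the regret is $\tilde\Theta(\sqrt n)$.

### 5.3 Learnable Spaces Far from Every Matroid

These examples suggest that a space which is learnable at a small tolerance must be close to a matroid. This is false. Define the *distance* between two families of $K$-sets as the least $d$ such that every set in either family shares at least $K-d$ items with some set in the other.

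**Theorem 7.** Let $k\ge2$ and $K=4k+3$. There is an action space with $O(K^5)$ items, defined by quotas on overlapping categories, such that:

- (a) for every baseline and tolerance, the problem is covered and $s\ge m-1$;
- (b) its distance from the bases of every rank-$K$ matroid on the same items is at least $(K-3)/8$.

On this space, sublinear regret is possible from every baseline at $m=1$, and F-UCB attains the fast rate at $m=2$.

*Proof idea.* Any one action meets at most two quotas with equality. These two categories are disjoint, or nested up to a single item, which gives (a). However, the exceptional items are arranged so that, in any matroid, $k$ of them lie in the span of a category to which they do not belong. This gives (b).

## 6 Related Work

The closest work is that of Katariya et al. [1], who introduced constraint (1) and proved regret upper bounds on matroids. Takemura [3] studies a contextual version and obtains near-optimal regret on matroids. We claim no priority for regret rates on matroids. Our contribution is the necessary and sufficient conditions on arbitrary action spaces, and their consequences. To our knowledge, no such conditions were known.

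Wu et al. [5] constrain the cumulative reward. Zhang et al. [6] and Hu et al. [7] study cumulative baseline guarantees with combinatorial actions. These guarantees allow an occasional bad action. Other per-step constraints bound the expected reward in linear bandits [8], the variance of a set [9], or the number of misordered pairs in a ranking [10].

The rates in Theorem 1 also appear in the classifications of partial monitoring [11] and feedback graphs [12]. Our $n^{2/3}$ lower bound uses the costly-observation argument from that literature. Here the cost is created by the constraint, since ordinary semi-bandits always admit the fast rate. The proof of Theorem 5 adapts the averaging argument of [13], and the gap-dependent bound uses an amortization from [14].

Gale [15] showed that a matroid has a basis that is best item by item. Definition 2 can be read as a deficiency version of Brualdi's bijective exchange lemma [16]. Balcan and Harvey [17] construct matroids from quotas on nearly disjoint sets. Chierichetti et al. [18] show that an approximately submodular function can be far from every submodular function. Theorem 7 is an instability result in that spirit for the exchange property.

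## 7 Conclusions

We classified conservative exploration under the itemwise constraint on all action spaces. The fast rate is possible exactly when the interleaving width is positive. Requiring this for every baseline characterizes matroids at tolerance one, but admits very different spaces at tolerance two.

Several questions remain. First, our dependence on $K$ and $L$ is tight in the worst case for the fast regime, but not for each individual space. Second, we do not treat feedback that reveals only the total reward. Finally, our lower bounds use the fact that (1) counts arbitrarily small losses. A constraint that ignores losses below a margin would need its own classification.

## A Appendix

### A.1 Upper Bounds

Call a window *$w$-separated* if $w(x)>w(y)$ for all $x\in X$ and $y\in Y$.

**Lemma 1.** $d_w(A)$ is the largest excess of a $w$-separated window $(A,X,Y)$. Consequently, if $v\ge w$ on $B_0$ and $v\le w$ elsewhere, then $d_w(A)\le d_v(A)$.

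*Proof.* Form a bipartite graph on $A$ and $B_0$ by joining $a\in A$ to $b\in B_0$ when $w(a)\ge w(b)$. Then $K-d_w(A)$ is the size of a maximum matching. By König's theorem, $d_w(A)$ is the maximum of $|X|+|Y|-K$ over $X\subseteq B_0$ and $Y\subseteq A$ such that $w(x)>w(y)$ for all $x\in X$, $y\in Y$.

Such sets are disjoint. An item of $A\cap B_0$ that lies in neither can be added to one of them: to $X$ if its weight exceeds all weights in $Y$, and to $Y$ otherwise. So a maximizer contains each item of $A\cap B_0$ exactly once. Deleting these items gives a separated window whose excess is the maximum value. Conversely, every separated window can be extended by these items.

The second claim holds because every $w$-separated window is $v$-separated. ∎

**Lemma 2.** Let $Z$ be a subset of some action, with $|Z|\le s$. For every $v\in[0,1]^E$, the action $A=\mathrm{Best}(Z,v)$ satisfies $d_v(A)\le m$.

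*Proof.* Otherwise, Lemma 1 gives a $v$-separated window $(A,X,Y)$ of excess greater than $m$. It has an exchange $A'\supseteq Z$. This exchange replaces items of $Y$ with equally many items of $X$, which have larger weights. So $f(A',v)\ge f(A,v)$, with strict inequality for linear rewards. Also $|A'\cap B_0|>|A\cap B_0|$. This contradicts the choice of $A$. ∎

Let $\mathcal E$ be the event that $w_t^-\le\bar w\le w_t^+$ for all $t\le n$. The successive observations of any one item are i.i.d. By Hoeffding's inequality and a union bound over items and sample sizes, $\mathcal E$ fails with probability at most $2Lne^{-2\lambda}\le\delta/n$.

**Proof of Theorem 2.** Every action of F-UCB satisfies $d_{v_t}(A_t)\le m$, because $d_{v_t}(B_0)=0$. The same holds in the second phase of the variant, by Lemma 2. On $\mathcal E$, Lemma 1 gives $d_{\bar w}(A_t)\le d_{v_t}(A_t)$. In the first phase of the variant, $d_{\bar w}(A_t)\le|A_t\setminus B_0|\le m$. ∎

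**Proof of Theorem 3.** The failure of $\mathcal E$ contributes at most $K$ to the regret. Assume that $\mathcal E$ holds, and let $r_t$ be the regret at time $t$.

(a) By Lemma 2, $A^s$ passes the test in step 4. So $A_t=A^j$ for some $j\ge s$, and $A_t$ contains $Z_t=\{e_1,\dots,e_s\}$. The set $D_t$ is feasible in the oracle call that produced $A_t$, so $f(A_t,v_t)\ge f(D_t,v_t)$. Monotonicity and the Lipschitz property give
$$\max_Af(A,\bar w)\le f(D_t,w_t^+)\le f(D_t,v_t)+\sum_{e\in D_t}\sigma_t(e),$$
$$f(A_t,v_t)\le f(A_t,\bar w)+\sum_{e\in A_t}\sigma_t(e).$$
Since $Z_t$ consists of the $s$ most uncertain items of $D_t$,
$$r_t\le\sum_{e\in D_t}\sigma_t(e)+\sum_{e\in A_t}\sigma_t(e)\le\frac Ks\sum_{e\in Z_t}\sigma_t(e)+\sum_{e\in A_t}\sigma_t(e).\tag{3}$$

We always have $\sigma_t(e)\le3\sqrt{\lambda/(T_t(e)+1)}$. Let $S_t$ be any set of $j$ items observed at time $t$. Using $\sum_{i\le M}i^{-1/2}\le2\sqrt M$ for each item, and then the Cauchy–Schwarz inequality, we get
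$$\sum_{t\le n}\sum_{e\in S_t}\sigma_t(e)\le6\sqrt{\lambda Ljn}.\tag{4}$$
Apply (4) to $Z_t$ and to $A_t$. Since $s\le K$, this gives the first bound.

For the second bound, let $b_t$ be the right side of (3). If $r_t>0$, then $r_t\ge\Delta$, so $r_t\le2b_t-\Delta$. The terms with $\sigma_t(e)\le\Delta/(4K)$ contribute at most $\Delta$ to $2b_t$. Hence
$$r_t\le\frac{4K}{s}\sum_{e\in A_t}\sigma_t(e)\,\mathbf 1\{\sigma_t(e)>\Delta/(4K)\}.$$
The indicator vanishes unless $T_t(e)+1\le144K^2\lambda/\Delta^2$. So the terms of each item sum over time to at most $72K\lambda/\Delta$, which gives the second bound.

(b) The first phase costs at most $KLN$. In the second phase, $A_t$ maximizes $f(\cdot,v_t)$, and $|v_t(e)-\bar w(e)|\le2\sqrt{\lambda/N}$ for all $e$. So $r_t\le4K\sqrt{\lambda/N}$. Substituting $N$ gives the claim. ∎

### A.2 Lower Bounds

Fix a conservative agent. For $w\in[0,1]^E$, let $\mathbb P_w$ and $R_w$ denote probability and regret when the weights are independent Bernoulli variables with means $w$.

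We use $\mathrm{kl}(\frac12,\frac12\pm\varepsilon)\le4\varepsilon^2$ for $0\le\varepsilon\le1/4$. With Pinsker's inequality, this has the following consequence.

$(*)$ Suppose that one item's mean moves from $1/2$ to $1/2\pm\varepsilon$, and that an event depends on that item only through its first $M\ge1$ observations. If $\varepsilon\le1/(8\sqrt M)$, the probability of the event changes by at most $1/4$.

Call an action $A$ *doubtful* under $w$ if it has a window $(A,X,Y)$ of excess greater than $m$ with $w(x)\ge w(y)$ for all $x\in X$, $y\in Y$.

**Lemma 3.** If $w\in[1/4,3/4]^E$, the agent ever takes a doubtful action with $\mathbb P_w$-probability at most $\delta$.

*Proof.* Lower all means outside $B_0$ by $\eta\in(0,1/4)$. By Lemma 1, every doubtful action now violates (1), so the event has probability at most $\delta$. The law of the $n$ weight vectors has moved by at most $nL\eta$ in total variation. Let $\eta\to0$. ∎

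**Lemma 4.** Given a window $(A,X,Y)$, let $w=3/4$ on $A\setminus Y$, $w=1/2$ on $X\cup Y$, and $w=1/4$ elsewhere. Then $A$ is optimal and $d_w(A)=0$. Every action that is neither $A$ nor an exchange has regret at least $\kappa/4$.

*Proof.* The action $A$ contains all items of mean $3/4$, and its other items have mean $1/2$. So its sorted vector of means dominates that of every $K$-set, including $B_0$. An action that is neither $A$ nor an exchange misses an item of mean $3/4$ or contains an item of mean $1/4$. Its sorted vector is therefore smaller by at least $1/4$ in some coordinate. ∎

**Proof of Theorem 4.** (a) If $s=-1$, choose a window of excess greater than $m$ with no exchange, and take $w$ from Lemma 4. Then $A$ is doubtful. With probability at least $3/4$, it is never taken, and every step costs at least $\kappa/4$.

Now suppose that every action containing some item $e$ has more than $m$ items outside $B_0$. Under $w\equiv1/2$, each such action $A$ is doubtful, by the window $(A,B_0\setminus A,A\setminus B_0)$. So $e$ is never observed with probability at least $3/4$. This probability is unchanged if we raise the mean of $e$ to $3/4$. After that change, every action without $e$ has regret at least $\kappa/4$.

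(b) Since $s=0$, there are a window $(A,X,Y)$ of excess greater than $m$ and an item $e\in A$ that lies in no exchange. The window does have an exchange, so $e\in Y$. Take $w$ from Lemma 4. Let $N_e$ be the number of observations of $e$, and let $M=\lfloor n^{2/3}\rfloor$.

The action $A$ is doubtful, and every other action containing $e$ has regret at least $\kappa/4$. By Lemma 3 and Markov's inequality,
$$\mathbb P_w(N_e>M)\le\frac14+\frac{4R_w}{\kappa n^{2/3}}.$$
If $R_w\ge\kappa n^{2/3}/16$, we are done. Otherwise, $\mathbb P_w(N_e\le M)\ge1/2$.

Obtain $w'$ by raising $w(e)$ by $\varepsilon=n^{-1/3}/8$. By $(*)$, $\mathbb P_{w'}(N_e\le M)\ge1/4$. Under $w'$, every action without $e$ is worse than $A$ by at least $\kappa\varepsilon$. Since $M\le n/2$,
$$R_{w'}\ge\frac14\cdot\kappa\varepsilon\cdot\frac n2=\frac{\kappa n^{2/3}}{64}.$$

(c) Choose $e\notin B_0$, and let $\varepsilon=1/(8\sqrt n)$. Let $w_\pm$ equal $1/2\pm\varepsilon$ at $e$ and $1/2$ elsewhere. By $(*)$, applied twice, the two laws of the history are within $1/2$ in total variation. Omitting $e$ costs at least $\kappa\varepsilon$ under $w_+$, and including it costs at least $\kappa\varepsilon$ under $w_-$. So
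$$R_{w_+}+R_{w_-}\ge\kappa\varepsilon\,\big(n-\mathbb E_{w_+}N_e+\mathbb E_{w_-}N_e\big)\ge\kappa\varepsilon n/2.\qquad∎$$

**Proof of Theorem 5.** *Construction.* Take two disjoint sets $H$ and $H'$ of $m-s+1$ items each. Add $k=K-(m-s+1)\ge0.99K$ disjoint groups. Each group has one baseline item and $p=\lfloor L/K\rfloor-1\ge L/(3K)$ new items. An action consists of $H$ or $H'$, together with one item per group. The baseline uses $H$. There are at most $K(p+1)\le L$ items.

The excess of a window is the sum of the contributions of $H\cup H'$ and of the groups. Suppose that it is greater than $m-s$. Then either $H\subseteq X$ and $H'\subseteq Y$, or some group meets both $X$ and $Y$. Both cases give an exchange. By (2), the width is at least $s$.

*Prior.* Let $M=\lceil32sn/k\rceil$ and $\varepsilon=\frac18\sqrt{p/M}$. For large $n$, we have $M\le n/2$, $M\le64sn/k$ and $\varepsilon\le1/4$.

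One fixed item of $H'$ has mean $3/4$. Independently, each group is *null* with probability $1/2$. In a non-null group, one uniformly random new item has mean $1/2+\varepsilon$. All other means are $1/2$. Let $R$ be the regret averaged over this prior. We may assume that $R\le sn/(4K)$, since otherwise the claim holds for large $n$.

*Exploration is limited.* An action with $H'$ and more than $s$ new items from null groups is doubtful. To see this, take $X=B_0\setminus A$, and let $Y$ be the items of $A\setminus B_0$ with mean $1/2$. The excess is $|Y|>m$. Let $\mathcal G$ be the event that no doubtful action is taken. It has probability at least $3/4$ in every instance.

Let $N_j$ count the steps that use a new item of group $j$. Each use of $H$ costs at least $1/4$, so $H$ is used at most $4R$ times in expectation. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{j\text{ null}}N_j\Big]\le sn+4KR\le2sn.$$
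By Markov's inequality,
$$\frac1k\sum_j\mathbb P(N_j>M\mid j\text{ null})\le\frac14+\frac{4sn}{kM}\le\frac38.$$

*Change of measure.* Fix $j$ and the means in all other groups. Stop the process just before the $(M+1)$-th observation of a new item of group $j$, or after step $n$. Compare the null case with the case where new item $i$ is raised. The KL divergence of the stopped histories is at most $4\varepsilon^2$ times the expected number of observations of $i$ in the null case. Its average over $i$ is at most $4\varepsilon^2M/p=1/16$.

By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$. Thus
$$\frac1k\sum_j\mathbb P(N_j\le M\mid j\text{ non-null})\ge\frac38.$$
A non-null group with $N_j\le M$ contributes regret at least $\varepsilon n/2$. Therefore,
$$R\ge\frac{3}{32}k\varepsilon n\ge\frac{3k}{2048}\sqrt{\frac{pkn}{s}}.$$
The claim follows from $k\ge0.99K$ and $pk\ge0.33L$. ∎

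### A.3 Action Spaces

**Proof of Theorem 6.** (b) Consider a window of excess $h\ge g+1$. The sets $I=A\setminus Y$ and $J=(A\cap B_0)\cup X$ are independent in the matroid. They satisfy $|J|-|I|=h$ and $J\setminus I=X$. By augmentation, there is $X^*\subseteq X$ of size $h$ such that $I\cup X^*$ is independent.

For each nonempty $X'\subseteq X^*$, extend $I\cup X'$ to a basis with items of $A$. This gives $2^h-1>N$ distinct bases between $A\setminus Y$ and $A\cup X$, all different from $A$. At least one of them is an action. Now apply (2).

(a) By Theorem 1, it suffices to show that $s\ge1$ for every baseline if and only if $\mathcal B$ is a matroid. For matroids, this is part (b) with $N=0$.

Conversely, let $A,B\in\mathcal B$ and $y\in A\setminus B$. We need $x\in B\setminus A$ such that $A\setminus\{y\}\cup\{x\}\in\mathcal B$, which is the basis exchange axiom. This is immediate if $|A\setminus B|=1$. Otherwise, choose another item $e\in A\setminus B$ and use $B$ as the baseline. The window $(A,B\setminus A,\{y,e\})$ has excess $2$, so it has an exchange that contains $e$. That exchange has the required form. ∎

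**Proof of Theorem 7.** *Construction.* Choose a prime $q$ with $kK<q\le2kK$. The *points* are the elements of $\{1,\dots,k\}\times\mathbb F_q$. The *lines* are the $q^2$ sets $\{(j,a+bj):1\le j\le k\}$ with $a,b\in\mathbb F_q$. Each point lies on $q$ lines, and two lines share at most one point.

The items are the $kq^2=O(K^5)$ pairs $(p,\ell)$ with $p\in\ell$. For a point $p$ and a line $\ell$, define
$$F_p=\{(p,\ell'):\ell'\ni p\},\qquad T_\ell=\{(p',\ell):p'\in\ell\},\qquad G_\ell=\Big(\bigcup_{p'\in\ell}F_{p'}\Big)\setminus T_\ell.$$
The actions are the $K$-sets $A$ such that
$$|A\cap F_p|\le2k+2\ \text{ for all }p,\qquad|A\cap G_\ell|\le3k+3\ \text{ for all }\ell.$$

For each line $\ell$, there is an action $A_\ell$ with $T_\ell\subseteq A_\ell\subseteq G_\ell\cup T_\ell$. Choose two points $p,p'\in\ell$, and add to $T_\ell$ another $2k+1$ items of $F_p$ and $k+2$ items of $F_{p'}$. The quotas of all points and of $\ell$ hold. Any other $G_{\ell'}$ meets this set within the category of a single point, so its quota holds too. In particular, every item is in an action.

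*Tight categories.* Call a category *tight* for an action if its quota holds with equality. At most one $F_p$ is tight, because these sets are disjoint and $2(2k+2)>K$. Two different sets $G_\ell$ intersect within a single $F_p$. If both were tight, the action would have at least $2(3k+3)-(2k+2)>K$ items. So at most one $G_\ell$ is tight.

Write $F$ and $G$ for the tight categories of the two kinds, using the empty set if there is none. Either $F\cap G=\emptyset$, or $F\setminus G$ is a single item.

(a) Let $(A,X,Y)$ be a window with no exchange, and let $F,G$ be the tight categories of $A$. We show that its excess is at most $1$. We may assume $Y\ne\emptyset$, since otherwise the excess is at most $0$. No single swap gives an action. So for all $x\in X$ and $y\in Y$, some tight category contains $x$ but not $y$. In particular, $X\subseteq F\cup G$.

Let $Q$ be any set with $|B_0\cap Q|\le|A\cap Q|$. Then $|X\cap Q|\le|(A\setminus B_0)\cap Q|$. Also $|Y\setminus Q|\le|(A\setminus B_0)\setminus Q|$. Therefore,
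$$\text{excess}\le|X\setminus Q|+|Y\cap Q|.\tag{5}$$
This applies to $Q=\emptyset$, $F$ and $G$, and to $F\cup G$ when $F$ and $G$ are disjoint.

If $F\cap G=\emptyset$, let $Q$ be the union of the tight categories that meet $X$. Then $X\subseteq Q$ and $Y\cap Q=\emptyset$, so the excess is at most $0$. Otherwise, let $F\setminus G=\{i\}$. There are three cases.

- If $X\subseteq\{i\}$, take $Q=\emptyset$.
- If $X$ meets $G\setminus F$, then $Y\cap G=\emptyset$ and $X\setminus G\subseteq\{i\}$. Take $Q=G$.
- Otherwise, $X\subseteq F$ and $X$ meets $F\cap G$. Then $Y\cap F\subseteq\{i\}$. Take $Q=F$.

In each case, (5) bounds the excess by $1$. By (2), $s\ge m-1$.

To see that the problem is covered, let $e\notin B_0$. Swap $e$ for an item of $B_0$ that lies in every tight category of $B_0$ containing $e$. Such an item clearly exists if at most one tight category contains $e$. If both do, it exists because $|F\setminus G|=1$ and $|B_0\cap F|\ge2$. The result is an action with one item outside $B_0$.

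(b) Consider any matroid of rank $K$ on the items. Call an item of $F_p$ *exceptional* if it is not spanned by the other items of $F_p$. Exceptional items lie in every maximal independent subset of $F_p$, so each $F_p$ has at most $K$ of them. There are $kq$ points, and hence at most $kqK<q^2$ exceptional items in total.

The $q^2$ sets $T_\ell$ are disjoint, so one of them has no exceptional item. For this line $\ell$ and each $p\in\ell$, the item $(p,\ell)$ is spanned by $F_p\setminus\{(p,\ell)\}\subseteq G_\ell$. Thus $G_\ell$ and $G_\ell\cup T_\ell$ have the same rank.

Let $d$ be the distance between the bases and the actions. Some basis shares at least $K-d$ items with $A_\ell$, so this common rank is at least $K-d$. Hence some basis has at least $K-d$ items in $G_\ell$, and some action has at least $K-2d$ items in $G_\ell$. The quota gives $K-2d\le3k+3$. Therefore $d\ge k/2=(K-3)/8$. ∎
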